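# Outlier Rejection in γ-ABC: Uniform Bounds under Heavy Contamination and the Exact Influence Function

Claude

*Autonomous unpublished manuscript*

## Abstract

γ-ABC is a likelihood-free inference method that compares observed and simulated data through a nearest-neighbor estimator of the γ-divergence. Its known robustness guarantee concerns a single outlier sent to infinity and assumes a Lipschitz acceptance probability. We remove this assumption and treat any number of outliers at arbitrary positions. With a fixed tolerance, a distant cluster of $k+1$ points can drive the acceptance probability to zero, where $k$ is the number of neighbors. With a tolerance calibrated to an acceptance rate, any number of distant outliers is rejected in total variation. In regular models, we bound the change in the calibrated posterior by an explicit sum of redescending weights, uniformly over all contaminations. We also find the exact limit of the sensitivity curve.

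## 1 Introduction

Approximate Bayesian computation (ABC) performs inference for models that can be simulated but whose likelihood cannot be evaluated. It keeps those parameters whose simulated data are close to the observed data, so its response to outliers is determined by the discrepancy measure.

Several likelihood-free methods come with robustness guarantees. Ruli et al. [16] use robust estimating functions as summaries, and Frazier [10] studies minimum-distance ABC under perturbations of size $n^{-1/2}$. Legramanti et al. [13] and Dellaporta et al. [6] allow a positive contamination rate. Their error bounds contain a multiple of that rate, however distant the outliers are. Bharti et al. [4] bound the effect of an infinitesimal contamination on a neural generalized posterior. For models with tractable densities, the γ-divergence and its relatives are known to have small bias even under heavy contamination [11, 12].

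Fujisawa, Teshima, Sato and Sugiyama [9] brought the γ-divergence into ABC. Their main theorem bounds the limit of the sensitivity curve as one outlier tends to infinity. It does not cover several outliers or outliers at a finite distance. Its bound also involves an assumed Lipschitz constant, which turns out to grow at least like $\sqrt n$ in regular models.

This paper strengthens that theorem in four ways, summarized in Table 1.

- We determine the effect of any number of outliers at infinity, with no regularity assumption (Section 3.1).
- We give a finite-sample bound for outliers at arbitrary positions (Section 3.2).
- In regular models, we obtain a bound whose constant does not grow with $n$. It implies complete rejection of a positive fraction of outliers (Section 4.2).
- We compute the influence function, whose existence was left in doubt in [9, Remark 2], and the exact rate of redescent (Section 4.3).

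**Table 1:** Robustness guarantees for γ-ABC.

| Result | Outliers | Position | Hypothesis | Conclusion |
|---|---|---|---|---|
| [9, Theorem 1] | one | at infinity | Lipschitz acceptance probability | upper bound |
| Theorem 1 | any number | at infinity | none | exact limits |
| Theorem 2 | any number | arbitrary | density bounds | finite-sample bound |
| Theorem 3 | any number | arbitrary | regular model | bound uniform in $n$ |
| Theorem 4 | one | finite or diverging | regular model | exact asymptotics |

Section 2 fixes the setting, Sections 3 and 4 state the results, and Section 5 gives examples. The appendices contain the proofs, which use none of the theorems of [9].

## 2 Preliminaries

### 2.1 Approximate Bayesian Computation with the γ-divergence

Let $\{p_\theta:\theta\in\Theta\}$ be Lebesgue densities on $\mathbb R^d$, and let $\pi$ denote both the prior and its density. Fix $\gamma>0$ and an integer $1\le k<\min\{n,m\}$. The clean data $X^n=(X_1,\dots,X_n)$ are distinct points. Under $P_\theta$, the simulated data $Y^m=(Y_1,\dots,Y_m)$ are i.i.d. from $p_\theta$, and $X^n$ is held fixed.

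Write $\mathcal B(x,\varrho)$ for a closed ball and $\bar c$ for the volume of the unit ball. Let $\nu(x)$ be the distance from $x$ to its $k$-th nearest point in $Y^m$, and put $\hat q(x)=k/(m\bar c\,\nu(x)^d)$. For a sample $U$ of size $N$, let $\rho_i$ be the distance from its $i$-th point to the $k$-th nearest other point, and put

$$A(U)=\frac1N\sum_{i=1}^N\Big(\frac{k}{(N-1)\bar c\rho_i^d}\Big)^\gamma .$$

With $A=A(Y^m)$ and $B=n^{-1}\sum_i\hat q(X_i)^\gamma$, the discrepancy of [9] is

$$D=\frac{\log A(X^n)}{\gamma(1+\gamma)}+\frac{\log A}{1+\gamma}-\frac{\log B}{\gamma}. \tag{1}$$

For a tolerance $\epsilon$, let $F_\theta(\epsilon)=P_\theta(D<\epsilon)$ and $\Lambda(\epsilon)=\int F_\theta(\epsilon)\,d\pi$. When $\Lambda(\epsilon)>0$, the ABC posterior is $\hat\pi^\epsilon(\theta)=\pi(\theta)F_\theta(\epsilon)/\Lambda(\epsilon)$. We omit $\epsilon$ when it is the tolerance used on the clean data.

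### 2.2 Model of Data Contamination

We add points $Z=(Z_1,\dots,Z_r)$ to $X^n$. Their number and positions are arbitrary and may depend on $X^n$. Substitution in (1) shows that the discrepancy becomes $D-W+\sigma$, where

$$S=\frac1n\sum_{l=1}^r\hat q(Z_l)^\gamma,\qquad W=\frac1\gamma\log\Big(1+\frac SB\Big)\ge0,$$

$$\sigma=\sigma_r+\frac{1}{\gamma(1+\gamma)}\log\frac{R(X^n\cup Z)}{R(X^n)},\qquad \sigma_r=\frac1{1+\gamma}\log\Big(1-\frac r{n(n+r-1)}\Big),$$

and $R(U)=\sum_i\rho_i^{-d\gamma}$. The shift $\sigma$ depends on neither $\theta$ nor $Y^m$. The contaminated posterior therefore has the form

$$\hat\pi_Z(\theta)\propto\pi(\theta)F^h_\theta,\qquad F_\theta^h=P_\theta(D<\epsilon+W-h),$$

where $h$ depends on how the tolerance is chosen.

**Definition 1 (Tolerance rules).**

- The *fixed rule* uses the same $\epsilon$ for every data set, so $h=\sigma$. Here we require the points of $X^n\cup Z$ to be distinct, and we discuss $\hat\pi_Z$ only when it is defined.
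- The *calibrated rule* accepts a prescribed fraction $\alpha\in(0,1)$ of the proposals. Thus $\epsilon$ is the smallest solution of $\Lambda(\epsilon)=\alpha$, and $h$ is the smallest nonnegative solution of $\int F^h_\theta\,d\pi=\alpha$.

We put $\sigma_*=|\sigma|$ under the fixed rule and $\sigma_*=0$ under the calibrated rule.

Lemma 1 shows that these solutions exist. Calibration is standard practice [3]. The theory in [9] concerns the fixed rule, while the experiments there use an empirical version of the calibrated rule.

**Definition 2 (Sensitivity curve).** For one outlier $z$, let $\mathrm{SC}_z=(n+1)(\hat\pi_{(z)}-\hat\pi)$.

In this notation, Theorem 1 of [9] states that if every $F_\theta(\cdot)$ is $\beta$-Lipschitz, then the fixed rule satisfies

$$\lim_{\|z\|\to\infty}\mathrm{SC}_z(\theta)\le\frac{\beta\pi(\theta)}{\Lambda}(n+1)|\sigma_1|,\qquad\text{where }(n+1)|\sigma_1|\sim\frac1{(1+\gamma)n}. \tag{2}$$

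We compare posteriors in $L^1(d\theta)$. The distance $\|\cdot\|_1$ is twice the total variation distance.

## 3 Finite-Sample Robustness of γ-ABC

### 3.1 Outliers at Infinity

**Theorem 1 (Limits of the contaminated posterior).** Fix $n$, $m$ and $X^n$. The following limits of posteriors hold pointwise and in $L^1$.

(a) Under the calibrated rule, $\hat\pi_Z\to\hat\pi$ whenever $\sum_l\|Z_l\|^{-d\gamma}\to0$. The number $r$ may vary.

(b) Under the fixed rule with $r\le k$, $\hat\pi_Z\to\hat\pi^{\epsilon-\sigma_r}$ as $\min_l\|Z_l\|\to\infty$.

(c) Under the fixed rule with $r>k$, take any $\epsilon'<\epsilon-\sigma_r$ with $\Lambda(\epsilon')>0$. Then $\hat\pi_Z\to\hat\pi^{\epsilon'}$ along some sequence with $\min_l\|Z_l\|\to\infty$. Along another such sequence, the acceptance probability tends to zero.

Appendix A gives the proof. The case $r=1$ of (b) is the main step in the argument of [9], and it implies (2). Part (c) shows that this behavior extends to exactly $k$ outliers and no more. The failure comes from the shift $\sigma$, which calibration cancels.

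### 3.2 Outliers at Arbitrary Positions

**Assumption 1 (Density bounds).** We have $k>2\gamma$. For some $K\ge1$, we have $n\le Km$, every $p_\theta$ is at most $K$, and every $p_\theta$ is at least $1/K$ on some cube $Q_\theta$ of side $1/K$.

We measure the contamination by

$$\psi_\theta(z)=\inf_{\varrho>0}\Big(\sup_{\mathcal B(z,\varrho)}p_\theta+\frac1{m\varrho^d}\Big)^\gamma,\qquad w_\theta=\frac1n\sum_{l=1}^r\psi_\theta(Z_l),\qquad w=\sup_\theta w_\theta .$$

The weight $\psi_\theta(z)$ is at most $K^\gamma$. It tends to $p_\theta(z)^\gamma$ as $m\to\infty$ wherever $p_\theta$ is continuous. Thus $w_\theta$ is a finite-sample version of the overlap between model and contamination used in [11, 12]. Also put $\zeta=e^{\gamma\epsilon}A(X^n)^{-1/(1+\gamma)}$, which does not depend on $Z$.

**Theorem 2 (Finite-sample bound).** Under Assumption 1, there are $C,c>0$ depending only on $(d,k,\gamma,K)$ such that the following holds. Let

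$$\Delta_\theta=C\big\{\sqrt m\,\big(\sigma_*+(1+\zeta)w_\theta\big)+e^{-cm}\big\},\qquad\bar\Delta=\int\Delta_\theta\,d\pi .$$

For every prior, every $X^n$, every $Z$ and either rule,

$$\|\hat\pi_Z-\hat\pi\|_1\le2\bar\Delta/\Lambda .$$

Pointwise, the calibrated rule satisfies $\hat\pi_Z-\hat\pi\le\pi\Delta_\theta/\Lambda$, and the fixed rule satisfies $|\hat\pi_Z-\hat\pi|\le(\pi\Delta_\theta+\hat\pi_Z\bar\Delta)/\Lambda$.

Appendix B gives the proof. A Lipschitz bound on $F_\theta$ would not directly give this result, because $W$ is heavy-tailed and depends on the same simulation as $D$. We instead show that $D$ has a smooth law conditionally on $W$. For this we adapt the "good box" technique of Penrose and Peres [15], which is related to an argument of Avram and Bertsimas [1].

## 4 Asymptotic Analysis of the Contaminated Posterior

### 4.1 Regular Models

Now let $X_1,X_2,\dots$ be i.i.d. from $p_{\theta^*}$ with $\theta^*\in\Theta$. Let $n\to\infty$ with $k$ fixed and $m\le Kn$. Define

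$$a(\theta)=\int p_\theta^{1+\gamma},\qquad b(\theta)=\int p_{\theta^*}p_\theta^\gamma,\qquad D_\gamma(\theta)=\frac{\log a(\theta^*)}{\gamma(1+\gamma)}+\frac{\log a(\theta)}{1+\gamma}-\frac{\log b(\theta)}\gamma .$$

The last function is the γ-divergence from $p_{\theta^*}$ to $p_\theta$. All gradients are taken in $\theta$.

**Assumption 2 (Regular model).** The set $\Theta$ is a compact convex subset of a Euclidean space with nonempty interior, and $\pi$ is continuous and positive on it. Moreover:

(i) For every $x$, the map $\theta\mapsto p_\theta(x)$ is $C^1$. The function $\sup_\theta\|\nabla p_\theta\|$ is integrable, and $\|\nabla p_\theta\|\le Kp_\theta^{1-\delta}$ for some $0\le\delta<\min\{\gamma,1\}$.

(ii) Almost every $x$ is a *continuity point*, meaning that $x'\mapsto p_\cdot(x')\in C^1(\Theta)$ is continuous at $x$.

(iii) With $\underline p=\inf_\theta p_\theta$, we have $\sup_\theta p_\theta\le L\underline p$ for a finite function $L$ with $\int L^j\underline p<\infty$ for all $j\ge1$.

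**Assumption 3 (Regular level).** The set $\mathcal L=\{D_\gamma=\epsilon_*\}$ lies in the interior of $\Theta$, the gradient $\nabla D_\gamma$ does not vanish on it, and $\alpha=\pi(D_\gamma<\epsilon_*)\in(0,1)$. The fixed rule uses $\epsilon_*$ and the calibrated rule uses $\alpha$.

These are conditions on the model alone. Nothing is assumed about the law of the estimator.

### 4.2 A Uniform Bound under Heavy Contamination

**Theorem 3 (Uniform redescending bound).** Under Assumptions 1–3, there is $c>0$ such that, for either rule,

$$\sup_{r\ge1}\ \sup_{Z}\ \frac{\|\hat\pi_Z-\hat\pi\|_1}{w+\sigma_*+e^{-cm}}=O_P(1).$$

Appendix C gives the proof. The factor $\sqrt m$ of Theorem 2 disappears because acceptance is uncertain essentially only on a layer of parameters of width $m^{-1/2}$.

**Corollary 1 (Complete rejection).** Under Assumptions 1–3, the calibrated rule satisfies $\sup_z\|\mathrm{SC}_z\|_1=O_P(1)$. Furthermore, $\|\hat\pi_Z-\hat\pi\|_1\to0$ in probability in each of the following cases.

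(a) $r=o(n)$, and the positions are arbitrary.

(b) $\sup_\theta p_\theta$ vanishes at infinity, $r=O(n)$, and $\min_l\|Z_l\|\to\infty$ at any speed.

(c) All $p_\theta$ vanish outside a set $\mathcal M$, and $n^{-1}\sum_l\{1+n\operatorname{dist}(Z_l,\mathcal M)^d\}^{-\gamma}\to0$.

*Proof.* We always have $w\le K^\gamma r/n$. For (b), take $\varrho=\|z\|/2$ in $\psi_\theta(z)$. For (c), take $\varrho=\operatorname{dist}(z,\mathcal M)/2$ and combine with $\psi_\theta\le K^\gamma$. ∎

Case (c) allows $o(n^{1+\gamma})$ outliers at a fixed distance from the support. The outliers may thus far outnumber the clean data.

### 4.3 The Influence Function

Let $\lambda$ be the measure on $\mathcal L$ with density $\pi/\|\nabla D_\gamma\|$ with respect to surface measure, or counting measure if $\theta$ is scalar. For a function $u$, write $\bar u=\int u\,d\lambda/\lambda(\mathcal L)$.

**Theorem 4 (Exact sensitivity).** Under Assumptions 1–3, the following limits hold in probability.

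(a) Use the calibrated rule. Let $z$ be a continuity point and put $u(\theta)=p_\theta(z)^\gamma/(\gamma b(\theta))$. For every continuous $\varphi$,

$$\int\varphi\,\mathrm{SC}_z\,d\theta\to\frac1\alpha\int\varphi\,(u-\bar u)\,d\lambda,\qquad\|\mathrm{SC}_z\|_1\to\frac1\alpha\int|u-\bar u|\,d\lambda .$$

(b) Use the calibrated rule, and suppose that all $p_\theta$ vanish outside one bounded set. Let $\|z_n\|\to\infty$ with $\log\|z_n\|=o(n)$, and put $u(\theta)=\Gamma(k)/(\gamma\,\Gamma(k-\gamma)\,b(\theta))$. Then

$$(m\bar c\|z_n\|^d)^\gamma\,\|\mathrm{SC}_{z_n}\|_1\to\frac1\alpha\int|u-\bar u|\,d\lambda .$$

(c) Under the fixed rule,

$$n\lim_{\|z\|\to\infty}\|\mathrm{SC}_z\|_1\to\frac{2\lambda(\mathcal L)}{(1+\gamma)\alpha}.$$

Moreover, any constant $\beta$ admissible in (2) satisfies $\sqrt m/\beta=O_P(1)$.

Appendix D gives the proof. Part (a) identifies the influence function as a signed measure on the boundary of the acceptance region. When $u$ is not constant on $\mathcal L$, parts (a) and (b) show that each of the two terms in $\psi_\theta$ is needed in Theorem 3.

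Part (c) concerns exactly the setting of [9]. Integrating (2) gives a bound of order $\beta/n$, which is at best $n^{-1/2}$. The true order is $n^{-1}$.

## 5 Examples

**Gaussian models.** Consider Gaussian mixtures with fixed covariances, bounded means, and weights bounded away from zero. Assumption 2(i)–(iii) holds, since one can take $L=Ce^{C\|x\|}$ and $\|\nabla p_\theta\|\le C(1+\|x\|)p_\theta$.

For $\mathcal N(\theta,1)$ with $\theta^*=0$ and a uniform prior, $D_\gamma=\theta^2/(2(1+\gamma))$ and $\mathcal L=\{-t,t\}$ for some $t>0$. By Theorem 4(a), the posterior mean has influence function

$$\frac{(1+\gamma)^{3/2}}{\gamma t}\exp\Big(-\frac{\gamma^2t^2}{2(1+\gamma)}-\frac{\gamma z^2}2\Big)\sinh(\gamma tz).$$

As $t\to0$, this tends to $(1+\gamma)^{3/2}ze^{-\gamma z^2/2}$, the influence function of the density power divergence estimator [2].

**A model with bounded support.** Let $p_\theta(x)=e^{\theta x-\Psi(\theta)}$ on $[0,1]$, with $\theta^*$ interior to $\Theta\subset(0,\infty)$. By strict convexity of $\Psi$, the derivative $D_\gamma'(\theta)=\Psi'((1+\gamma)\theta)-\Psi'(\theta^*+\gamma\theta)$ has the sign of $\theta-\theta^*$, and $a$ is strictly increasing. For small $\epsilon_*>0$, the set $\mathcal L$ has two points. The values of $a$ differ at these points, hence so do those of $b$. The limit in Theorem 4(b) is therefore positive.

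## 6 Conclusion and Discussion

Calibrated γ-ABC rejects distant outliers completely, including under heavy contamination, while the fixed rule can be broken by $k+1$ of them.

Three limitations remain. Theorems 2–4 require $k>2\gamma$, although $k=2$ already covers every value of $\gamma$ used in [9]. Theorems 3 and 4 keep the acceptance level fixed, so a shrinking level is covered only by Theorems 1 and 2. Finally, as in [9], we analyze the exact ABC posterior and not its Monte Carlo approximation.

## Appendix A. Proof of Theorem 1

The first lemma is a variant of [9, Proposition 1], with a different proof.

**Lemma 1.** Under every $P_\theta$, the variables $D$ and $D-W$ have no atoms.

*Proof.* Translate all of $Y^m$ by $te_1$, where $e_1$ is the first coordinate vector. This leaves $A$ unchanged. Up to a constant factor, $B+S$ agrees at each $t$ with one of finitely many functions

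$$t\mapsto\sum_{x\in X^n\cup Z}\|x-Y_{j(x)}-te_1\|^{-d\gamma}.$$

Each is positive and analytic away from finitely many poles. It tends to infinity at the poles and to zero as $|t|\to\infty$. Hence it is nonconstant on each interval of analyticity and takes each value at most countably often. By Fubini's theorem, every level set of $D-W$ is Lebesgue null. Taking $Z$ empty gives the claim for $D$. ∎

*Proof of Theorem 1.* In all three cases, $W\to0$ for almost every $Y^m$. Suppose that $h\to h_\infty$. Lemma 1 and dominated convergence give $F^h_\theta\to F_\theta(\epsilon-h_\infty)$ for every $\theta$. If $\Lambda(\epsilon-h_\infty)>0$, the posteriors then converge pointwise and in $L^1$. It remains to find $h_\infty$.

(a) For every $h_0>0$, we have $\int F_\theta^{h_0}d\pi\to\Lambda(\epsilon-h_0)<\alpha$. Thus eventually $0\le h<h_0$.

(b) Eventually the outliers do not change the neighbor distances of the clean points. Each outlier has at most $k-1$ other outliers available as neighbors, so its own $k$-th neighbor distance diverges. Hence $R(X^n\cup Z)\to R(X^n)$ and $\sigma\to\sigma_r$.

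(c) Fix $r$ distinct points $Z^0$, scale them by $t>0$, and translate them to infinity. Eventually $R(X^n\cup Z)=R(X^n)+t^{-d\gamma}R(Z^0)$. Therefore $\sigma$ can be given any value in $(\sigma_r,\infty)$. Letting $t\to0$ as well gives $\sigma\to\infty$. ∎

## Appendix B. Proof of Theorem 2

Assumption 1 holds from now on. Fix $2<s<s_1<k/\gamma$ and put $s'=s/(s-1)$. Norms of random variables refer to $P_\theta$. The constants $C,c>0$ may change from line to line. We take $m$ large, since otherwise Theorem 2 follows by enlarging $C$. Ties between distances involving $Y^m$ have probability zero.

### B.1 Moment Bounds

For a symmetric statistic $G$, let $\partial_jG$ be $G$ minus the same expression computed without $Y_j$, with all normalizing constants unchanged. The Doob martingale differences $d_j$ of $G$ satisfy $\|d_j\|_p\le2\|\partial_1G\|_p$. Burkholder's inequality [5] gives $\|\sum d_j\|_p^2\le C_p\sum\|d_j\|_p^2$ for $p\ge2$. Together with orthogonality of the differences, this yields

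$$\|G-EG\|_p\le C_p\sqrt m\,\|\partial_1G\|_p,\qquad|\operatorname{Cov}(G,G')|\le4m\|\partial_1G\|_{s'}\|\partial_1G'\|_s. \tag{3}$$

We also use Stone's cone covering [7, Chapters 5 and 11]. The space $\mathbb R^d$ is covered by $C$ cones with apex $y$ such that

$$x,x'\text{ in one cone and }\|x'-y\|\le\|x-y\|\quad\Longrightarrow\quad x'\in\mathcal B(x,\|x-y\|). \tag{4}$$

Let $I_A$ consist of the index $1$ and those $j$ for which $Y_1$ is among the $k+1$ nearest neighbors of $Y_j$. By (4), $|I_A|\le C$.

**Lemma 2.** We have $\|\hat q(z)^\gamma\|_{s_1}\le C\psi_\theta(z)$. Moreover,

$$\|S\|_{s_1}\le Cw_\theta,\qquad\|A\|_{s_1}\le C,\qquad\|\partial_1A\|_s\le C/m,\qquad\|\partial_1S\|_{s'}\le Cw_\theta m^{-1/s'}.$$

*Proof.* Let $x\ge k/(m\bar c\varrho^d)$. If $\hat q(z)>x$, then $k$ sample points lie in a ball of volume $k/(mx)$ inside $\mathcal B(z,\varrho)$. This has probability at most $(k\sup_{\mathcal B(z,\varrho)}p_\theta/x)^k$. Since $\gamma s_1<k$, integration gives the bounds on $\hat q(z)^\gamma$ and $S$.

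Write $A=m^{-1}\sum_jT_j$. Conditioning on $Y_j$ gives $\|T_j\|_{s_1}\le C$ in the same way. We have $0\le m\,\partial_1A\le\sum_{j\in I_A}T_j$. Exchangeability gives $E\sum_{j\in I_A}T_j^s=(k+2)ET_1^s$, so $|I_A|\le C$ yields the bound on $\partial_1A$.

Finally, deleting $Y_1$ changes $\hat q(z)$ only if $Y_1$ is one of the $k$ points nearest to $z$. By exchangeability, $E|\partial_1\hat q(z)^\gamma|^{s'}\le(k/m)E\hat q(z)^{\gamma s'}$. Summing the norms over the outliers finishes the proof. ∎

### B.2 Conditional Smoothness

**Lemma 3.** Suppose that at most $n$ outliers lie in $Q_\theta$. On an enlarged probability space there are a σ-field $\mathcal G$, an event $E_0\in\mathcal G$ and a variable $A_0$ with the following properties. The variables $B,S,A_0$ are $\mathcal G$-measurable, and $P(E_0^c)\le Ce^{-cm}$. On $E_0$, we have $c\le A_0\le A\le2A_0$, and $A$ has a $Cm$-Lipschitz conditional density $f$ satisfying

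$$f(x)\le C\sqrt m\,\min\{P(A<x\mid\mathcal G),\,P(A\ge x\mid\mathcal G)\}^{1/s'}.$$

*Proof.* **Step 1: shielded cells.** Divide $Q_\theta$ into $\lceil(4Km)^{1/d}\rceil^d$ congruent cubes. At least half of them contain no point of $X^n\cup Z$. Rescale each such cell to $[-12,12]^d$.

Call $\mathcal B(0,1)$ the *core* of the cell. Its *guards* are the balls of radius $1/3$ centered at a fixed maximal $1$-separated subset of the sphere of radius $10$. Call the cell *shielded* if its core and each guard contain exactly $k+1$ points of $Y^m$ and the cell contains no others.

The cell, its core and its guards all have probability of order $1/m$. By the multinomial formula, the cell is shielded with probability at least $c$. Moving one sample point changes the number of shielded cells by at most $2$. By McDiarmid's inequality [8], this number falls $x$ below its mean with probability at most $e^{-x^2/(2m)}$. It is therefore at least $cm$, except with probability $e^{-cm}$.

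If $\|x\|\ge9$, some entire guard lies within distance $|\|x\|-10|+2<\|x\|-1$ of $x$. Thus a core point of a shielded cell is never among the $k$ nearest neighbors of an observed point, an outlier, or a simulated point outside that core. Its own $k$ neighbors are the other points of its core.

Condition on the region in which each $Y_j$ falls (a core, a guard, the rest of a cell, or elsewhere), and on all points outside the shielded cores. This fixes $B$ and $S$. The core points are independent, with densities at least $K^{-2}$ times the uniform density. They enter $A$ only through one term $\kappa\xi/m$ per shielded cell, where $c\le\kappa\le C$ is deterministic and

$$\xi(y_0,\dots,y_k)=\sum_j\big(\max_i\|y_i-y_j\|\big)^{-d\gamma}.$$

**Step 2: a smooth component.** Put $|y|=\max_j\|y_j\|$. Choose $\Xi$ so large that the cone $\mathcal K=\{y:\xi(y)\le\Xi|y|^{-d\gamma}\}$ has positive volume. For $x\ge\Xi$, the set $\mathcal K\cap\{\xi\ge x\}$ lies in $\{|y|\le1\}$. By homogeneity, its volume is $cx^{-(k+1)/\gamma}$. Hence the conditional law of each $\xi$ dominates a fixed multiple of Lebesgue measure on $[\Xi,2\Xi]$.

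We may therefore mark the shielded cells independently, with a fixed positive probability, so that $\xi=\Xi(1+U)$ in a marked cell with $U\sim\mathrm{Beta}(s+1,s+1)$. Let $\mathcal G$ be generated by the preceding conditioning, the marks, and the values of $\xi$ in unmarked cells. With $N$ marked cells,

$$A=A_0+\frac{\kappa\Xi}m\Sigma,\qquad\Sigma=\sum_{l=1}^NU_l,\qquad A_0\ge\frac{\kappa\Xi N}m,$$

where the $U_l$ are conditionally i.i.d. Take $E_0=\{N\ge cm\}$ with $c$ small. A binomial tail bound gives $P(E_0^c)\le Ce^{-cm}$.

**Step 3: the density.** Work conditionally on $\mathcal G$. The mean score $T=N^{-1}\sum_l\{s/U_l-s/(1-U_l)\}$ is centered and satisfies $\|T\|_s\le CN^{-1/2}$. Integrating out one $U_l$ in each term shows that the density of $\Sigma$ is

$$f_\Sigma(x)=E[T\mathbf 1\{\Sigma<x\}]=-E[T\mathbf 1\{\Sigma\ge x\}].$$

Hölder's inequality and rescaling give the stated bound on $f$. The same identity bounds both the supremum and the total variation of the function $f_\Sigma$ by $CN^{-1/2}$. Apply this to the two halves of the sum and convolve. It follows that $f_\Sigma$ is $C/N$-Lipschitz, so $f$ is $Cm$-Lipschitz. ∎

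For $0\le t\le1$, define

$$\mathcal W_t=\{\epsilon-t\le D<\epsilon+t+W\},\qquad\chi_\theta=\min\{P_\theta(D<\epsilon+t+W),\,P_\theta(D\ge\epsilon-t)\}.$$

**Lemma 4.** In the setting of Lemma 3, every $E\in\mathcal G$ satisfies

$$P_\theta(E\cap\mathcal W_t)\le C\sqrt m\,\|(t+\zeta S)\mathbf 1_E\|_s\,(\chi_\theta+m^{-s/2})^{1/s'}+Ce^{-cm}.$$

*Proof.* By (1), $\mathcal W_t=\{\tau_-\le A<\tau_+\}$, where

$$\tau_-=(e^{-\gamma t}\zeta B)^{1+1/\gamma},\qquad\tau_+=(e^{\gamma t}\zeta(B+S))^{1+1/\gamma}.$$

Work on $E_0$. The intersection of $[\tau_-,\tau_+)$ with $[A_0,2A_0]$ has length at most

$$2A_0(1-\tau_-/\tau_+)\le CA_0\{t+S/(B+S)\}.$$

It is empty unless $\tau_+>A_0\ge c$, and in that case $1/(B+S)\le C\zeta$. Let $\chi_{\mathcal G}$ be defined like $\chi_\theta$, with conditional probabilities. Lemma 3 gives

$$P(\mathcal W_t\mid\mathcal G)\le C\sqrt m\,(t+\zeta S)A_0\chi_{\mathcal G}^{1/s'}.$$

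Since $A_0\le A\le C+|A-EA|^{s-1}$, we have $A_0\chi_{\mathcal G}^{1/s'}\le C(\chi_{\mathcal G}+|A-EA|^s)^{1/s'}$. Now apply Hölder's inequality, using $E\chi_{\mathcal G}\le\chi_\theta$ and $E|A-EA|^s\le Cm^{-s/2}$. The latter follows from (3) and Lemma 2. ∎

### B.3 Completion of the Proof

If $\sigma_*\le1$ and at most $n$ outliers lie in $Q_\theta$, Lemmas 2 and 4 give $P_\theta(\mathcal W_{\sigma_*})\le\Delta_\theta$. Otherwise $\sigma_*>1$ or $w_\theta\ge K^{-\gamma}$, and then $\Delta_\theta\ge1$.

Under the calibrated rule, $h\ge0$, so $F^h_\theta-F_\theta\le P_\theta(\mathcal W_0)$. Both posteriors have normalizing constant $\Lambda$, which gives the pointwise bound. Their $L^1$ distance is twice the integral of the positive part of their difference.

Under the fixed rule, $|F^h_\theta-F_\theta|\le P_\theta(\mathcal W_{|\sigma|})$ when $|\sigma|\le1$. Both claims then follow from the identity

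$$\Lambda(\hat\pi_Z-\hat\pi)=\pi\,(F_\theta^h-F_\theta)-\hat\pi_Z\int(F^h_{\theta'}-F_{\theta'})\,d\pi(\theta').\qquad∎ \tag{5}$$

For either rule with $\sigma_*\le1$, this argument also shows that

$$\|\hat\pi_Z-\hat\pi\|_1\le\frac2\Lambda\int P_\theta(\mathcal W_{\sigma_*})\,d\pi. \tag{6}$$

## Appendix C. Proof of Theorem 3

Assumptions 1–3 hold from now on. Put $a_n(\theta)=E_\theta A$ and $b_n(\theta)=E_\theta B$. Let $\mu_n(\theta)$ be (1) with $A,B$ replaced by $a_n,b_n$. Let $I_B$ be the set of $i$ for which $Y_1$ is among the $k+1$ simulated points nearest to $X_i$. Finally, let $c_0=k^\gamma\Gamma(k-\gamma)/\Gamma(k)$, the usual fixed-$k$ bias factor [14].

**Lemma 5.**

(a) At every continuity point $x$, $E_\theta\hat q(x)^\gamma\to c_0p_\theta(x)^\gamma$ in $C^1(\Theta)$. In probability, $A(X^n)\to c_0a(\theta^*)$, and $(a_n,b_n,\mu_n)\to(c_0a,c_0b,D_\gamma)$ in $C^1(\Theta)$.

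(b) $\sup_\theta\big(\||I_B|\|_2+m\|\partial_1B\|_s\big)=O_P(1)$.

*Proof.* (a) Let $\tau/m$ be the $p_\theta$-mass of the ball of volume $t/m$ centered at $x$. Then

$$\phi_m(\theta,x):=E_\theta\hat q(x)^\gamma=\gamma k^\gamma\int_0^\infty t^{-\gamma-1}P(\mathrm{Bin}(m,\tau/m)\ge k)\,dt .$$

The derivative of the probability in $\tau$ is $P(\mathrm{Bin}(m-1,\tau/m)=k-1)\le\tau^{k-1}e^{-\tau/2}$. Also $\tau\le Kt$, and Jensen's inequality gives $\|\nabla\tau\|\le K\tau^{1-\delta}t^\delta$. Hence the integrand and its gradient are bounded by $Ct^{-\gamma-1}\min\{t^k,t^\delta\}$. This is integrable because $\delta<\gamma<k$.

At a continuity point, $\tau\to tp_\theta(x)$ in $C^1(\Theta)$ for each $t$. The Poisson limit and dominated convergence give $\phi_m(\cdot,x)\to c_0p_\cdot(x)^\gamma$ in $C^1(\Theta)$, with norms bounded uniformly in $m$ and $x$.

Now $a_n=\int p_\theta\phi_{m-1}\,dx$ converges by dominated convergence. The average $b_n=n^{-1}\sum_i\phi_m(\theta,X_i)$ converges by bounded convergence and the law of large numbers in the separable Banach space $C^1(\Theta)$. The claim for $A(X^n)$ follows from the convergence of its mean, together with (3) and Lemma 2 at sample size $n$. The limits $a,b$ are positive, and $c_0$ cancels in (1). This proves the claim for $\mu_n$.

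(b) Choose an integer $j\ge(1/s-1/s_1)^{-1}$. We have

$$0\le n\,\partial_1B\le|I_B|\Big(\sum_{i\in I_B}\hat q(X_i)^{\gamma s_1}\Big)^{1/s_1}.$$

By exchangeability, the sum has expectation $\frac{k+1}m\sum_iE_\theta\hat q(X_i)^{\gamma s_1}\le C$. By Hölder's inequality, it suffices to show that $\sup_\theta E_\theta|I_B|^j=O_P(1)$.

Let $\underline P$ be the measure with density $\underline p$. Put $H(x,y)=\underline P(\mathcal B(x,\|x-y\|))$ and $\Phi=e^{-mH/(4j)}$. Then

$$P_\theta(i\in I_B\mid Y_1=y)\le P\big(\mathrm{Bin}(m-1,H(X_i,y))\le k\big)\le2^k\Phi(X_i,y)^j .$$

Minkowski's inequality gives

$$\sup_\theta E_\theta|I_B|^j\le C\int\Big(\sum_i\Phi(X_i,y)\Big)^jL(y)\,d\underline P(y).$$

A sum of independent $[0,1]$-valued variables with mean $\mu$ has $j$-th moment at most $C(1+\mu^j)$. The expectation of the right side over $X^n$ is thus at most

$$C+Cn^j\int\Big(\int\Phi(x,y)L(x)\,d\underline P(x)\Big)^jL(y)\,d\underline P(y). \tag{7}$$

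We have $\underline P\{y:H(x,y)\le t\}\le t$, and (4) gives $\underline P\{x:H(x,y)\le t\}\le Ct$. Hence $\int\Phi\,d\underline P\le C/m$ in either variable. By Hölder's inequality, the inner power in (7) is at most $Cm^{1-j}\int\Phi L(x)^jd\underline P(x)$. Using $L(x)^jL(y)\le L(x)^{j+1}+L(y)^{j+1}$, we bound (7) by $C+C(n/m)^j\int L^{j+1}d\underline P\le C$. Markov's inequality finishes the proof. ∎

**Reduction to deterministic data.** Given $\eta>0$, Lemma 5 provides events of probability at least $1-\eta$, for large $n$, on which its convergences are uniform and the quantity in (b) is bounded. We work with an arbitrary sequence of data sets in these events. Constants may now depend on $\eta$, the model, the prior and the level. Since $\eta$ is arbitrary, the conclusions hold in probability.

By (3), $\|A-a_n\|_s+\|B-b_n\|_s\le Cm^{-1/2}$. The functions $a_n,b_n$ are bounded away from zero, and $\|S\|_s\le Cw$. Markov's inequality therefore gives

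$$P_\theta\big(|D-\mu_n(\theta)|+W\ge x\big)\le C\big\{(m^{-1/2}+w)/x\big\}^s,\qquad0<x\le1. \tag{8}$$

Taking $Z$ empty shows that $\Lambda(\epsilon')\to\pi(D_\gamma<\epsilon')$ for $\epsilon'$ near $\epsilon_*$. By Assumption 3, this limit is continuous and strictly increasing there. Under both rules, it follows that $\epsilon\to\epsilon_*$, $\Lambda\to\alpha$ and $\zeta\le C$.

By the implicit function theorem, $\mathcal L$ is covered by finitely many open boxes in $\Theta$ with the following property. On the closed box, one partial derivative of $D_\gamma$ does not vanish, and every segment across the box in that direction crosses $\mathcal L$ strictly between its ends. For large $n$, the same holds for $\mu_n$ and its level $\epsilon$. Outside the boxes, $|\mu_n-\epsilon|\ge c$.

Put $g_\theta=\min\{1,|\mu_n(\theta)-\epsilon|\}$. Fubini's theorem gives $\pi(g_\theta\le x)\le Cx$. Consequently,

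$$\int G(g_\theta)\,d\pi\le C\int_0^\infty G(x)\,dx\quad\text{for every nonincreasing }G\ge0. \tag{9}$$

In particular, the function $e_n(\theta)=\sqrt m\,\min\{1,(\sqrt m\,g_\theta)^{-1}\}^{s-1}$ satisfies

$$\int\min\{e_n,\,M^{1-s}\sqrt m\}\,d\pi\le CM^{2-s},\qquad M\ge1. \tag{10}$$

*Proof of Theorem 3.* We may assume that $t=\sigma_*\le1$. If $g_\theta>2t$, one of the two events defining $\chi_\theta$ implies $|D-\mu_n|+W\ge g_\theta/2$. Hence (8) gives

$$\chi_\theta\le C\min\{1,(m^{-1/2}+t+w)/g_\theta\}^s .$$

If $t+w>m^{-1/2}$, use $P_\theta(\mathcal W_t)\le\chi_\theta$ and (9) to obtain $\int P_\theta(\mathcal W_t)\,d\pi\le C(t+w)$.

If $t+w\le m^{-1/2}$, fewer than $n$ outliers lie in any $Q_\theta$. Lemma 4 then gives

$$P_\theta(\mathcal W_t)\le C(t+w)e_n(\theta)+Ce^{-cm}. \tag{11}$$

By (10) with $M=1$, $\int e_n\,d\pi\le C$. In both cases, (6) completes the proof. ∎

## Appendix D. Proof of Theorem 4

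Let $J$ be the triangular probability density centered at $\epsilon$ with half-width $t_m=1/(\sqrt m\log m)$. It is bounded by $\sqrt m\log m$ and is $m\log^2m$-Lipschitz. Put $f_n(\theta)=E_\theta J(D)$, which does not depend on $Z$.

The derivation of (11) applies to any $t\ge0$ with $t+w\le m^{-1/2}$. Taking $Z$ empty and $t=t_m$, and noting that $e_n\ge m^{1-s/2}$, we obtain $f_n\le Ce_n$.

**Lemma 6 (Linearization).** Put $\omega(\theta)=E_\theta S/(\gamma b_n(\theta))$. Uniformly over $Z$ and real $h$ with $v:=w+|h|\le m^{-2/3}$,

$$\int\big|F_\theta^h-F_\theta-(\omega(\theta)-h)f_n(\theta)\big|\,d\pi=o(v)+O(e^{-cm}).$$

*Proof.* By (11), the integrand is at most $Cve_n+Ce^{-cm}$. In view of (10), it suffices to bound it by $o(\sqrt m\,v)+Ce^{-cm}$, uniformly in $\theta$.

Take $\mathcal G$ from Lemma 3 and let

$$E=E_0\cap\{A_0\le a_n+1,\ |B-b_n|\le m^{-1/4}\}.$$

Then $P(E^c)\le Cm^{-s/4}$. Lemma 2 and Hölder's inequality give

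$$\|(|h|+S)\mathbf 1_{E^c}\|_s\le Cvm^{-c}. \tag{12}$$

By Lemma 4, the event $E^c$ contributes $o(\sqrt m\,v)+O(e^{-cm})$ to $F^h_\theta-F_\theta$.

On $E$, we have $c\le A\le C$. So the conditional density $\tilde f$ of $D$ is at most $C\sqrt m$ and is $Cm$-Lipschitz. With $V=S/(\gamma b_n)-h$, the following hold on $E$:

$$P(D<\epsilon+W-h\mid\mathcal G)-P(D<\epsilon\mid\mathcal G)=(W-h)\tilde f(\epsilon)+O\big(m(S+|h|)^2\big),$$

$$W-h=V+O(m^{-1/4}S+S^2),\qquad E[J(D)\mid\mathcal G]=\tilde f(\epsilon)+O(\sqrt m/\log m).$$

Since $mv^2=o(\sqrt m\,v)$, we conclude that

$$F^h_\theta-F_\theta=E[\mathbf 1_EVJ(D)]+o(\sqrt m\,v)+O(e^{-cm}).$$

Define $\tilde D$ by replacing $A,B$ in (1) with $\max\{A,c\},\max\{B,c\}$, where $c$ is so small that $\tilde D=D$ on $E$. By (12) and the bound on $J$,

$$E[\mathbf 1_EVJ(D)]=E[VJ(\tilde D)]+o(\sqrt m\,v),\qquad EJ(\tilde D)=f_n+o(\sqrt m).$$

The variable $\tilde D$ is a Lipschitz function of $(A,B)$, so $\|\partial_1J(\tilde D)\|_s\le C\log^2m$. Then (3) and Lemma 2 give

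$$|\operatorname{Cov}(V,J(\tilde D))|\le Cwm^{1/s}\log^2m=o(\sqrt m\,v).$$

As $EV=\omega-h$, the lemma follows. ∎

**Lemma 7 (Local translation).** Fix $M$. Uniformly over $\|\theta-\theta'\|\le M/\sqrt m$,

$$f_n(\theta)=E_{\theta'}J\big(D+\mu_n(\theta)-\mu_n(\theta')\big)+o(\sqrt m).$$

*Proof.* By Assumption 2(i), there are i.i.d. pairs $(Y_j,Y_j')$ with marginals $p_\theta,p_{\theta'}$ and $P(Y_j\ne Y'_j)=O(m^{-1/2})$. Call $j$ *split* if $Y_j\ne Y_j'$. Let $Y^\circ$ be the subsample of unsplit points. Statistics of $Y^\circ$ keep their original normalization, and a term with too few neighbors is zero.

Let $G$ be $A$ or $B$. It is a sum of terms attached to *centers*, which are the $Y_j$ or the $X_i$ respectively. Call a center *affected* if it is split or one of its $k+1$ nearest neighbors in $Y^m$ is split. By exchangeability and the Cauchy–Schwarz inequality, the expected number of affected centers is at most

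$$mE\big[\mathbf 1\{1\text{ is split}\}\,|I_G|\big]=O(m^{3/4}).$$

For unsplit $j$, an unaffected center contributes equally to $\partial_jG(Y)$ and $\partial_jG(Y^\circ)$. An affected center contributes to either of them for at most $2k+2$ indices $j$. Thus the expected number of $j$ that are split or satisfy $\partial_jG(Y)\ne\partial_jG(Y^\circ)$ is $O(m^{3/4})$. The same holds for $Y'$. By exchangeability,

$$P\big(\partial_1G(Y)\ne\partial_1G(Y')\big)=O(m^{-1/4}).$$

Both differences have $L^s$ norm $O(1/m)$. Hölder's inequality and (3), applied to the pairs with $p=2$, give $\operatorname{Var}(G(Y)-G(Y'))=O(m^{-1-c})$.

With probability $1-O(m^{-s/6})$, both $|A-a_n|$ and $|B-b_n|$ are at most $m^{-1/3}$. In that case

$$D-\mu_n=\frac{A-a_n}{(1+\gamma)a_n}-\frac{B-b_n}{\gamma b_n}+O(m^{-2/3}).$$

The coefficients at $\theta$ and $\theta'$ differ by $O(m^{-1/2})$. Hence, for a smaller $c>0$, the two versions of $D-\mu_n$ differ by at most $m^{-1/2-c}$ with probability $1-O(m^{-c})$. The bounds on $J$ give the claim. ∎

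**Lemma 8 (Boundary measure).** For every continuous $\varphi$, we have $\int\varphi f_n\,d\pi\to\int\varphi\,d\lambda$.

*Proof.* Away from $\mathcal L$, $f_n\le Ce_n\to0$ uniformly. By a partition of unity, we may assume that $\varphi$ is supported in one of the boxes of Appendix C. Relabel the coordinates so that its nonvanishing partial derivative is $\nabla_1D_\gamma$.

By (10), the region $|\mu_n-\epsilon|>M/\sqrt m$ contributes $O(M^{2-s})$. On each segment in the first direction, let $\theta_0$ be the point where $\mu_n=\epsilon$, and substitute $x=\sqrt m(\mu_n(\theta)-\epsilon)$. By Lemma 7, the part of the segment with $|x|\le M$ contributes

$$\frac{\varphi\pi}{|\nabla_1\mu_n|}(\theta_0)\int_{-M}^ME_{\theta_0}J\Big(D+\frac x{\sqrt m}\Big)\frac{dx}{\sqrt m}+o(1),$$

uniformly over the segments. The integral lies between $P_{\theta_0}(|D-\epsilon|\le(M-1)/\sqrt m)$ and $1$. By (8), it equals $1-O(M^{-s})$.

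The point $\theta_0$ converges to the point where the segment crosses $\mathcal L$. Integrate over the other coordinates, and let $n\to\infty$ and then $M\to\infty$. The result follows because, on $\mathcal L$, the measure $d\theta_2\,d\theta_3\cdots/|\nabla_1D_\gamma|$ is surface measure divided by $\|\nabla D_\gamma\|$. ∎

*Proof of Theorem 4.* (a) and (b). Put $v_n=1/n$ in (a) and $v_n=n^{-1}(m\bar c\|z_n\|^d)^{-\gamma}$ in (b). In both cases, $w=O(v_n)$ and $e^{-cm}=o(v_n)$. Moreover, $\omega/v_n\to u$ uniformly. This follows from Lemma 5(a), together with $\nu(z_n)=\|z_n\|+O(1)$ in case (b).

For fixed real $x$, take $h=(\bar u+x)v_n$. Lemmas 6 and 8 give

$$\int(F^h_\theta-F_\theta)\,d\pi=v_n\{-x\lambda(\mathcal L)+o(1)\}.$$

The left side is nonincreasing in $h$ and vanishes at the calibrated value. That value is therefore $(\bar u+o(1))v_n$. A second use of Lemma 6 gives

$$\big\|\hat\pi_Z-\hat\pi-\alpha^{-1}v_n(u-\bar u)f_n\pi\big\|_1=o(v_n).$$

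Lemma 8, applied to $\varphi(u-\bar u)$ and to $|u-\bar u|$, proves both parts.

(c) By Theorem 1(b), the limiting posterior is $\hat\pi^{\epsilon-\sigma_1}$. It corresponds to empty $Z$ and $h=\sigma_1\sim-1/((1+\gamma)n^2)$. Lemmas 6 and 8 and identity (5) give

$$\hat\pi^{\epsilon-\sigma_1}-\hat\pi=\frac{|\sigma_1|}\alpha\big\{f_n\pi-\lambda(\mathcal L)\hat\pi^{\epsilon-\sigma_1}\big\}+o(n^{-2})\quad\text{in }L^1.$$

The measure $f_n\pi$ has mass tending to $\lambda(\mathcal L)$ and concentrates on the null set $\mathcal L$. In contrast, $\hat\pi^{\epsilon-\sigma_1}\le\pi/\Lambda$ is bounded. So the $L^1$ norm of the expression in braces tends to $2\lambda(\mathcal L)$. Multiplying by $n(n+1)$ gives the stated limit.

Finally, (8) with $Z$ empty shows that $F_\theta$ increases by at least $1/2$ over an interval of length $C/\sqrt m$. Hence $\beta\ge c\sqrt m$. ∎
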